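# Sequential Weighted Nadaraya-Watson Estimation and the Least Bias under Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small the bias of a range-preserving regression estimator can be when past responses influence future covariates. The responses lie in $[0,1]$ and have martingale difference errors. Near the point of estimation, the regression function has Hessian bounded by $L$, and the conditional density of each covariate given the past lies between known constants $0<g_0<g_1$. Neither stationarity nor mixing is assumed. We find the minimax bias among all $[0,1]$-valued estimators, linear or not, with its exact asymptotic constant in every dimension. For a scalar covariate it is $9L/(2g_0^2n^2)$, nine times its value for exogenous covariates. It is attained by an explicit sequential version of the weighted Nadaraya-Watson estimator. The original scalar estimator has worst-case bias of order at least $n^{-2/5}$ for every bandwidth with $h\to0$ and $nh\to\infty$.

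*Key words and phrases:* bias; discrete moment condition; feedback; forecasting; martingale duality; minimax constant; nonnegative weights; time series.

*AMS subject classification.* Primary 62G08, 62C20; secondary 62M10, 62L12.

## 1 Introduction

A forecast of a probability should lie in $[0,1]$, and it should have little systematic error. The weighted Nadaraya-Watson (WNW) estimator of Hall and Presnell (1999) and Hall, Wolff and Yao (1999) serves both aims. Its weights are nonnegative, sum to one, and have their barycentre at the point of estimation. Cai (2001) studied it for stationary α-mixing series, with forecasting as the motivation, and showed that at interior points it has the asymptotic bias and variance of the local linear estimator.

The barycentre condition is meant to remove the finite sample bias for linear regression functions. That argument treats the weights as fixed. In a time series, however, the weight of one response depends on later covariates, which may in turn depend on that response. We call the latter dependence *feedback*. The resulting bias is familiar in predictive regression (Stambaugh, 1999), in the analysis of streaks (Miller and Sanjurjo, 2018) and in bandit experiments (Shin, Ramdas and Rinaldo, 2021).

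The usual remedy is to use weights that do not look ahead. Lai and Siegmund (1983) and, for kernel estimators, Arkoun (2011) fix the total weight by a stopping rule. Deshpande et al. (2018) build signed weights recursively for linear models, and Hadad et al. (2021) use stick-breaking to stabilize a variance. Delattre and Gaïffas (2011) obtain risk bounds for kernel estimators with martingale errors and no mixing. As for lower bounds, Low (1995) and Derumigny and Schmidt-Hieber (2023) describe the bias-variance trade-off in Gaussian white noise, and Jacob and Thiery (2015) study the existence of nonnegative unbiased estimators. We know of no earlier result that determines the least bias compatible with feedback.

The purpose of this article is to determine it. We consider responses in $[0,1]$, a regression function with bounded second derivatives, and an interior point near which the conditional design densities lie in a fixed band. We construct nonnegative weights that meet the barycentre condition sequentially, apart from a negligible leftover mass. With the smallest permitted bandwidth they minimize the worst-case bias asymptotically among all $[0,1]$-valued estimators, including nonlinear ones and those that look ahead. In one dimension feedback multiplies this least bias by exactly nine, however narrow the band is.

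The lower bound has two steps. Feedback is first used to extract nonanticipating weights from an arbitrary estimator. These weights are then tested against a martingale of paraboloids. The use of martingales as multipliers for nonanticipativity goes back to Rockafellar and Wets (1976), and the underlying control problem is related to the stopping problem of Moser (1956).

Section 2 defines the estimators. Section 3 states the results and compares the sequential weights with the original ones. The proofs are in the Appendix.

## 2 Sequential Weighted Nadaraya-Watson Estimation

We observe $(X_t,Z_t)$, $1\le t\le n$, where $X_t\in\mathbb R^d$ and $Z_t=\phi(Y_t)\in[0,1]$. The aim is to estimate the regression function $m$ of $Z_t$ on $X_t$ at a fixed point $x$. The choice $\phi(Y_t)=I(Y_t\le y)$ gives the conditional distribution function.

Let $d=1$, let $K$ be a bounded symmetric density supported on $[-1,1]$, and put $K_h=K(\cdot/h)/h$. Choose a probability vector $(p_t)$ to maximize $\prod p_t$ subject to $\sum p_t(X_t-x)K_h(X_t-x)=0$. The WNW estimator is $\widehat m(x)=\sum w_tZ_t$, with $w_t$ proportional to $p_tK_h(X_t-x)$. Thus

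$$
w_t\ge0,\qquad \sum_t w_t=1,\qquad \sum_t w_t(X_t-x)=0. \tag{2.1}
$$

If the points with positive kernel weight do not lie on both sides of $x$, we use equal weights on the window $[x-h,x+h]$. If the window is empty, we set $\widehat m(x)=1/2$.

We now construct weights for which $w_t$ depends only on $X_1,\dots,X_t$, in any dimension. Let $U$ be the closed ball with centre $x$ and radius $\delta$, and let $g_0$ be a lower bound for the conditional design densities on $U$. Write $\omega_d$ for the volume of the unit ball, and put

$$
\gamma_d=\frac{(d+1)(d+2)}{d\,\omega_d},\qquad h_*=\Big(\frac{\gamma_d}{g_0n}\Big)^{1/d}.
$$

For a small bandwidth $h\ge h_*$, let

$$
\kappa=(h_*/h)^d,\qquad r_t=h\Big(\frac n{n-t}\Big)^{1/d},\qquad \rho=\frac{\delta}{1+3\log(1/h)},\qquad t_*=\max\{t<n:r_t\le\rho\}.
$$

The recursion keeps track of the mass $\ell_t$ not yet spent and of the point $c_t$ at which this mass should be centred. Start from $\ell_0=1$ and $c_0=x$. At time $t$, with $z_t=X_t-c_{t-1}$, set

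$$
f_t=\kappa\Big(1-\frac{|z_t|}{r_t}\Big)_+,\qquad w_t=\ell_{t-1}f_t,\qquad \ell_t=\ell_{t-1}-w_t,\qquad c_t=c_{t-1}-\frac{f_t}{1-f_t}\,z_t. \tag{2.2}
$$

Stop at the first time $\tau$ at which $\ell_\tau\le h^3$ or $\tau=t_*$. The *sequential WNW estimator* is

$$
\widetilde m_h(x)=\sum_{t\le\tau}w_tZ_t+\ell_\tau Z_n. \tag{2.3}
$$

Since $w_tX_t+\ell_tc_t=\ell_{t-1}c_{t-1}$, at every step

$$
\sum_{i\le t}w_i+\ell_t=1,\qquad \sum_{i\le t}w_i(X_i-x)+\ell_t(c_t-x)=0. \tag{2.4}
$$

This is the sequential form of (2.1). The estimator lies in the range of the responses and is computed in one pass. Its weights do not involve $\phi$, so it yields a proper conditional distribution function.

## 3 Asymptotic Theory

Let $(\mathcal F_t)$ be a filtration such that $X_t$ is $\mathcal F_t$-measurable and $Z_t$ is $\mathcal F_{t+1}$-measurable. Fix $L>0$, $\delta>0$ and $0<g_0<g_1$ with $g_1\omega_d\delta^d<1$. We impose two conditions.

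- **A1.** $E(Z_t\mid\mathcal F_t)=m(X_t)$, where $m:\mathbb R^d\to[0,1]$ is twice continuously differentiable on $U$ and its Hessian has operator norm at most $L$ there.
- **A2.** On $U$, the conditional law of $X_t$ given $\mathcal F_{t-1}$ has a density with values in $[g_0,g_1]$.

Let $\mathcal P_n$ be the class of laws satisfying A1 and A2. It includes autoregressions $Y_t=X_{t+1}$ with a smooth regression function whose initial and transition densities lie in $[g_0,g_1]$ on $U$. Let $\mathcal P_n^0$ be the exogenous subclass, in which also $E(Z_t\mid X_1,\dots,X_n)=m(X_t)$. Put $\mu_2=\int u^2K(u)\,du$ and $\nu_0=\int K^2(u)\,du$.

We begin with two examples for the original estimator.

**Theorem 1.** *Let $d=1$.*

*(a) Let $X_1,\dots,X_{n+1}$ be independent and uniform on $[0,1]$, and let $Z_t=I(X_{t+1}>1/2)$, so that $m\equiv1/2$. For $x=1/4$, $h\le1/4$ and $n\ge2$,*

$$
E\,\widehat m(x)-m(x)=\frac{P\{\mathrm{Bin}(n,2h)\ge2\}}{2n}.
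$$

*(b) Suppose that $h\to0$ and $nh\to\infty$. There are laws in $\mathcal P_n$ with $m\equiv1/2$ for which*

$$
\sqrt{nh}\,\{E\,\widehat m(x)-m(x)\}\to\frac{g_1-g_0}{4(g_0+g_1)\sqrt{2\pi g_0}}.
$$

*Moreover, $\liminf n^{2/5}\sup_{\mathcal P_n}|E\,\widehat m(x)-m(x)|>0$.*

Part (a) is a form of the streak bias of Miller and Sanjurjo (2018). It shows that (2.1) does not give zero finite sample bias even when white noise is being forecast. In part (b) the bias has order $(nh)^{-1/2}$, so undersmoothing increases it. Neither part contradicts the limit theorem of Cai (2001): the bias in (a) is of smaller order than his remainder, and the laws in (b) are not stationary.

**Theorem 2.** *There are constants $h_0,C>0$, depending only on $d,\delta,g_0,L$, such that for $h_*\le h\le h_0$ and every law in $\mathcal P_n$,*

$$
|E\,\widetilde m_h(x)-m(x)|\le\tfrac12Lh^2+C\{h\log(1/h)\}^3, \tag{3.1}
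$$

$$
E\{\widetilde m_h(x)-m(x)\}^2\le C\{h^4+(nh^d)^{-1}\}. \tag{3.2}
$$

The sequential estimator therefore has the usual mean squared error rate $n^{-4/(4+d)}$ for $h\asymp n^{-1/(4+d)}$. Its bias bound keeps decreasing with $h$ until $h$ reaches $h_*$. Our main result is that no range-preserving estimator can go further. Define

$$
B_n=\inf_T\sup_{\mathcal P_n}|E\,T-m(x)|,\qquad B_n^0=\inf_T\sup_{\mathcal P_n^0}|E\,T-m(x)|,
$$

where $T$ ranges over all measurable, possibly randomized, $[0,1]$-valued functions of the data.

**Theorem 3.** *For every $d\ge1$, as $n\to\infty$,*

$$
B_n\sim\frac L2\Big\{\frac{(d+1)(d+2)}{d\,\omega_d\,g_0\,n}\Big\}^{2/d}, \tag{3.3}
$$

*and $\widetilde m_{h_*}(x)$ attains this value asymptotically. For $d=1$,*

$$
B_n\sim\frac{9L}{2g_0^2n^2},\qquad B_n^0\sim\frac{L}{2g_0^2n^2}. \tag{3.4}
$$

The upper limit $g_1$ does not appear in (3.3) or (3.4). An arbitrarily small freedom of the design density to react to the responses thus costs the full factor nine.

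Bias is the error that remains after estimates from many independent series are averaged. For indicator responses it is also the error in the probability of an event under a value simulated from the estimated conditional law. The variance of $\widetilde m_{h_*}(x)$ need not vanish. The lower bound uses nonstationary laws, and we do not claim the same constant for stationary mixing subclasses.

For larger bandwidths, the constants of the WNW estimator can be recovered at the least favourable density $g_0$. Let $d=1$ and put

$$
A=\frac{nh}{\log n},\qquad \eta=A^{-1/5},\qquad J=\lceil A^{2/5}\rceil,\qquad k=\Big\lfloor\frac{(1-2\eta)g_0nh}J\Big\rfloor .
$$

Divide $[x-h,x+h]$ into $2J$ equal cells, and let $\pi_j$ be the integral of $K_h(\cdot-x)$ over cell $j$. Up to time $n_1=\lfloor(1-\eta)n\rfloor$, give weight $w_t=(1-\eta)\pi_j/k$ to each of the first $k$ visits to cell $j$.

If some cell has fewer than $k$ visits, put the unspent mass on $Z_n$. Otherwise define $c$ by $\sum w_t(X_t-x)+\eta(c-x)=0$, and give weight $\eta$ to the estimator (2.3) at the point $c$, computed from the observations after time $n_1$ with bandwidth $h$ and radius $\delta/2$. Call the result $\overline m(x)$.

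**Theorem 4.** *Let $d=1$, $h\to0$ and $nh/\log n\to\infty$. Consider any sequence of laws in $\mathcal P_n$ with a fixed $m$ and with $\mathrm{Var}(Z_t\mid\mathcal F_t)=\sigma^2(X_t)$, where $\sigma^2$ is fixed and continuous at $x$. Then $E\,\overline m(x)-m(x)=\frac12h^2\mu_2m''(x)+o(h^2)$, and*

$$
\sqrt{nh}\,\Big[\overline m(x)-m(x)-\tfrac12h^2\mu_2m''(x)+o_p(h^2)\Big]\xrightarrow{D}N\big(0,\nu_0\sigma^2(x)/g_0\big).
$$

For bounded responses this is the interior limit of Cai (2001), with $g_0$ in place of the marginal density at $x$ and with no mixing or stationarity. When his assumptions hold and that density exceeds $g_0$, the original estimator has the smaller variance.

## Appendix: Proofs

Put $\varepsilon_t=Z_t-m(X_t)$. The letter $C$ denotes a constant whose value may change from line to line.

**Proof of Theorem 1.** Let $\mathcal T$ be the set of times $t\le n$ at which $X_t$ is in the window, and let $N=|\mathcal T|$. In both examples, given $\mathcal T$ and the responses, the points in the window are independent and uniform. The weights treat these points symmetrically. Hence, for $N\ge1$,

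$$
E\{\widehat m(x)\mid\mathcal T,Z_1,\dots,Z_n\}=N^{-1}\sum_{t\in\mathcal T}Z_t. \tag{A.1}
$$

(a) Put $p=2h$. For $t<n$, the conditional mean of $Z_t$ given $\mathcal T$ is $I(t+1\notin\mathcal T)/\{2(1-p)\}$, while that of $Z_n$ is $1/2$. Also,

$$
P(t\in\mathcal T,\ t+1\notin\mathcal T\mid N)=\frac{N(n-N)}{n(n-1)}.
$$

Thus, for $N\ge1$,

$$
E\{\widehat m(x)\mid N\}=\frac{n-N}{2n(1-p)}+\frac1{2n}.
$$

The right side has mean $1/2+1/(2n)$. Correcting its value at $N=0$ to $1/2$ gives the bias $\{1-(1-p)^n-np(1-p)^{n-1}\}/(2n)$, as claimed.

(b) Let each $Z_t$ be a fair coin, independent of $X_t$ and the past. Let $N_1,N_2$ count the visits to the window in the two halves of the sample, and let $S_1,S_2$ be the sums of $Z_t-1/2$ over those visits. On $U$, take the design density to be $g_0$ in the first half. In the second half take it to be $g_1$ if $S_1<0$ and $g_0$ otherwise.

Given all the covariates, $S_2$ has mean zero. By (A.1) the bias is therefore $E\{S_1/(N_1+N_2)\}$, with $0/0=0$. We have $S_1/\sqrt{nh}\xrightarrow{D}\sqrt{g_0}\,\xi/2$ with $\xi$ standard normal, and

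$$
(N_1+N_2)/(nh)=2g_0+(g_1-g_0)I(S_1<0)+o_p(1).
$$

The second moment of $\sqrt{nh}\,S_1/(N_1+N_2)$ is at most $nh\,E\{I(N_1\ge1)/(4N_1)\}=O(1)$. Its mean consequently tends to

$$
\frac{\sqrt{g_0}}{2\sqrt{2\pi}}\Big(\frac1{2g_0}-\frac1{g_0+g_1}\Big),
$$

which is the stated limit.

For the last assertion, take independent pairs with constant design density on $U$, and $m(u)=1/2+a(u-x)^2$ on $U$ for a small $a>0$. The empirical likelihood multiplier for an i.i.d., bounded, nondegenerate sample with mean zero tends to zero in probability (Owen, 1990). Thus $h^{-2}\sum w_t(X_t-x)^2\to\mu_2$ in probability and boundedly, and the bias is $a\mu_2h^2\{1+o(1)\}$. Finally, $\max\{h^2,(nh)^{-1/2}\}\ge n^{-2/5}$. □

For Theorem 2, choose $h_0\le1/e$ so that $h\le\rho$ for all $h\le h_0$. Since $r_{n-1}\ge(\gamma_d/g_0)^{1/d}>\delta$ and $r_t\le2r_{t-1}$, we have $r_{t_*}>\rho/2$. Define

$$
Q_t=\sum_{i\le t}w_i|X_i-x|^2+\ell_t|c_t-x|^2.
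$$

**Lemma 1.** *For $1\le t\le\tau$, the ball with centre $c_{t-1}$ and radius $r_t$ lies in $U$ and contains $c_t$. The processes*

$$
Q_t+\ell_tr_t^2,\qquad \ell_t\,r_t^{d+2},\qquad \ell_t^2\,r_t^{2(d+2-\kappa)},
$$

*stopped at $\tau$, are supermartingales.*

**Proof.** Whenever $f_t>0$ we have $1-f_t\ge|z_t|/r_t$, so that $|c_t-c_{t-1}|\le f_tr_t$. Since $\sum_{i\le t}f_i\le\log(1/\ell_t)$, it follows that $|c_t-x|\le r_t\log(1/\ell_t)$. For $t\le\tau$ we have $\ell_{t-1}>h^3$ and $r_t\le\rho$, whence $|c_{t-1}-x|+r_t\le\delta$. This proves the first assertion. By A2 and induction, it also shows that $z_t\ne0$ almost surely, so (2.2) is well defined.

Put $s=n-t$. Then $\kappa g_0r_t^d=\gamma_d/s$, and

$$
\int\Big(1-\frac{|z|}r\Big)_+dz=\frac{\omega_dr^d}{d+1},\qquad \int\Big(1-\frac{|z|}r\Big)_+^2dz=\frac{2\omega_dr^d}{(d+1)(d+2)}. \tag{A.2}
$$

Write $E_{t-1}$ for expectation given $\mathcal F_{t-1}$. On $\{t\le\tau\}$, the lower bound in A2 gives

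$$
E_{t-1}\,\kappa(r_t-|z_t|)_+^2\ge\frac{2r_t^2}{ds},\qquad E_{t-1}f_t\ge\frac{d+2}{ds},\qquad E_{t-1}(2f_t-f_t^2)\ge\frac{2(d+2-\kappa)}{ds}. \tag{A.3}
$$

By convexity, for every $p>0$,

$$
(r_{t-1}/r_t)^p=(1+1/s)^{-p/d}\ge1-p/(ds). \tag{A.4}
$$

Since $\ell_t=\ell_{t-1}(1-f_t)$, the last two processes are supermartingales by (A.3) and (A.4).

For the first process, expanding the squares gives

$$
Q_t-Q_{t-1}=\frac{w_t|z_t|^2}{1-f_t}\le w_tr_t|z_t|. \tag{A.5}
$$

Its increment is therefore at most

$$
\ell_{t-1}\{r_t^2-r_{t-1}^2-\kappa(r_t-|z_t|)_+^2\}.
$$

This has nonpositive conditional mean by (A.3) and by (A.4) with $p=2$. □

**Proof of Theorem 2.** By (2.4) and Taylor's theorem on $U$,

$$
\widetilde m_h(x)-m(x)=\sum_{t\le\tau}w_t\varepsilon_t+D+\ell_\tau\{Z_n-m(c_\tau)\},\qquad |D|\le\tfrac12LQ_\tau. \tag{A.6}
$$

The first term is a sum of martingale differences. It has mean zero, and its variance is at most $\frac14E\sum w_t^2\le\kappa/4$. Lemma 1 yields

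$$
EQ_\tau\le h^2,\qquad E\ell_\tau\le h^3+(h/r_{t_*})^{d+2}\le h^3+(2h/\rho)^{d+2}.
$$

This proves (3.1).

If $\kappa>1/2$, then (3.2) is immediate, because the squared error is at most one. Suppose that $\kappa\le1/2$. Lemma 1 gives $\|\ell_tI(t\le\tau)\|_2\le(h/r_t)^{5/2}$. In particular,

$$
\|\ell_\tau\|_2\le h^3+(2h/\rho)^{5/2}\le Ch^2.
$$

By (A.5) and summation by parts,

$$
Q_\tau\le\sum_{t\le\tau}w_tr_t^2\le h^2+\sum_{t\le\tau}\ell_{t-1}(r_t^2-r_{t-1}^2).
$$

Minkowski's inequality and $r_t\le2r_{t-1}$ now give

$$
\|Q_\tau\|_2\le h^2+\int_h^\infty(2h/r)^{5/2}\,2r\,dr\le Ch^2.
$$

Substituting these bounds in (A.6) proves (3.2). □

We turn to the lower bounds. Take $x=0$, and put

$$
u_t=n^{1/d}X_t,\qquad a_n=\tfrac12Ln^{-2/d}.
$$

Fix $g\in(g_0,g_1)$. Until the end of the proof of Theorem 3, $P$ and $E$ refer to a baseline design, under which the $X_t$ are i.i.d. with a density equal to $g$ on $U$.

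Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $\{|u|\le1\}$ and to zero on $\{|u|\ge2\}$. Put $\chi_R=\chi(\cdot/R)$. For weights $W_t$ and a function $\psi$, write

$$
\Lambda_R(\psi)=\sum_{t=1}^nW_t\,\chi_R(u_t)\,\psi(u_t).
$$

**Lemma 2.** *Let $b>0$ be fixed. Suppose that, along a sequence of values of $n$, a $[0,1]$-valued estimator $T$ has absolute bias at most $ba_n$ throughout $\mathcal P_n$. Then there are weights $W_t=W_t(X_1,\dots,X_t)\in[0,1]$ such that, for each fixed $R\ge1$,*

$$
E\Lambda_R(|u|^2)\le b+o(1),\qquad \big|E[F\{\Lambda_R(1)-1\}]\big|+\big|E[F\Lambda_R(u)]\big|\le C/R+o(1). \tag{A.7}
$$

*The second bound is uniform over all functions $F$ of the design with $|F|\le1$, and $C$ does not depend on $R$. If the bias bound is assumed only on $\mathcal P_n^0$, the same conclusion holds with weights that may depend on the whole design.*

**Proof.** Averaging over any auxiliary randomization, we may take $T$ to be a function $T(X,Z)$ of the data.

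*Step 1: a family of laws.* Choose $\theta\in(0,1)$ such that both $g(1+\theta)/(1-\theta)$ and $g(1-\theta)/(1+\theta)$ lie in $[g_0,g_1]$. Let $P_F$ be the design law with density $(1+\theta F)/(1+\theta EF)$ relative to $P$, and let $E_F$ be its expectation. With $F_t=E(F\mid X_1,\dots,X_t)$, the conditional density of $X_t$ under $P_F$ is the baseline density times $(1+\theta F_t)/(1+\theta F_{t-1})$. On $U$ it therefore lies in $[g_0,g_1]$.

Let $\mathcal H$ be the set of nonnegative, compactly supported $C^2$ functions with Hessian norm at most 2. For $\psi\in\mathcal H$, put $m(v)=a_n\psi(n^{1/d}v)$. Generate the data in time order as follows.

- Given $X_t$ and the past, $Z_t$ is Bernoulli with mean $m(X_t)$.
- As long as all earlier responses are zero, $X_t$ is drawn from its conditional law under $P_F$.
- After the first response equal to one, the covariates are drawn independently from the baseline density.

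For large $n$ this law belongs to $\mathcal P_n$, with $\mathcal F_t=\sigma(X_1,\dots,X_t,Z_1,\dots,Z_{t-1})$.

*Step 2: linearization.* Let $e_t$ be the response vector with a single one, in position $t$. Define

$$
W_t=E\{T(X,e_t)\mid X_1,\dots,X_t\}.
$$

These weights depend on neither $F$ nor $\psi$. We split the mean of $T$ according to the number of responses equal to one.

The event that all responses vanish contributes $E_F[T(X,0)\prod_t\{1-m(X_t)\}]$. This lies between $0$ and $E_FT(X,0)$. The latter is at most $ba_n$, by the bias bound for $\psi=0$.

Given the past, $m(X_t)$ always has mean at most $g_1\int m=O(a_n/n)$. Hence the event of two or more ones has probability $O(a_n^2)$.

The event $Z=e_t$ contributes the mean of

$$
T(X,e_t)\,m(X_t)\prod_{i\ne t}\{1-m(X_i)\},
$$

where the design follows $P_F$ up to time $t$ and the baseline law afterwards. Dropping the product changes the sum over $t$ by $O(a_n^2)$ and leaves $\sum_tE_F\{W_tm(X_t)\}$.

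Since the target is $a_n\psi(0)$, the bias bound implies, uniformly in $F$,

$$
-2b-o(1)\le E_F\sum_tW_t\psi(u_t)-\psi(0)\le b+o(1). \tag{A.8}
$$

*Step 3: test functions.* For a small constant $\alpha>0$ depending only on $\chi$, the functions

$$
\alpha R^2\chi_R(u)\qquad\text{and}\qquad\alpha R^2\chi_R(u)\{1+u^{(i)}/(2R)\}
$$

belong to $\mathcal H$, where $u^{(i)}$ is any coordinate of $u$. Apply (A.8) to both and subtract. This gives

$$
|E_F\Lambda_R(1)-1|\le C/R^2+o(1),\qquad |E_F\Lambda_R(u)|\le C/R+o(1).
$$

The second part of (A.7) follows from the identity $\theta E(FG)=(1+\theta EF)E_FG-EG$, applied with $G=\Lambda_R(1)-1$ and $G=\Lambda_R(u)$.

Next choose a nonnegative, compactly supported $C^2$ function $p$ on $[0,\infty)$ with $|p''|\le2$ and $p(r)=r^2$ for $r\le2R$. The Hessian of $\psi(u)=p(|u|)$ has eigenvalues $p''(|u|)$ and $p'(|u|)/|u|$, so $\psi\in\mathcal H$. Since $\psi(u)\ge|u|^2\chi_R(u)$ and $W_t\ge0$, the upper bound in (A.8) with $F=0$ proves the first part of (A.7).

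For $\mathcal P_n^0$, draw the entire design from $P_F$, take conditionally independent Bernoulli responses, and put $W_t=T(X,e_t)$. Steps 2 and 3 apply in the same way. □

**Proof of Theorem 3.** The upper bound in (3.3) is (3.1) with $h=h_*$.

For the lower bound, suppose that the hypothesis of Lemma 2 holds for some $b$. Consider a random paraboloid

$$
q(u)=|u|^2-2\langle y,u\rangle+s,
$$

where $y$ and $s$ are functions of the design, bounded by a constant independent of $n$ and $R$. By (A.7),

$$
E\Lambda_R(q)\le b+Es+C/R+o(1). \tag{A.9}
$$

We construct $q$ so that the left side is almost nonnegative.

Fix $V>0$ and $H>0$. Define a deterministic sequence backwards by

$$
V_n=V,\qquad V_{t-1}=V_t-\frac{2g}{d\gamma_dn}\,V_t^{1+d/2}.
$$

For large $n$ we have $0<V_t\le V$. The recursion is Euler's scheme on $[0,1]$ for $v'=-2g\,v^{1+d/2}/(d\gamma_d)$, so

$$
V_0\to(V^{-d/2}+g/\gamma_d)^{-2/d}. \tag{A.10}
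$$

Start from $y_0=0$ and, with $z=u_t-y_{t-1}$, set

$$
y_t=y_{t-1}-\big(\sqrt{V_t}-|z|\big)_+\frac z{|z|}.
$$

Thus a new point falling inside the ball of radius $\sqrt{V_t}$ about $y_{t-1}$ pushes the ball away until the point lies on its surface. In all cases $|u_t-y_t|\ge\sqrt{V_t}$. Stop at the first time $\zeta$ at which $|y_\zeta|>H$, or at $\zeta=n$ if there is none. Put $\Gamma=\{|y_\zeta|>H\}$.

For large $n$, the variable $u_t$ has constant density $g/n$ on $\{|u|\le H+\sqrt V\}$. On $\{t\le\zeta\}$, symmetry and (A.2) show that $y_t-y_{t-1}$ has conditional mean zero and conditional second moment

$$
\frac gn\cdot\frac{2\omega_dV_t^{1+d/2}}{(d+1)(d+2)}=V_t-V_{t-1}.
$$

Hence both coefficients of

$$
q_t(u)=|u-y_{t\wedge\zeta}|^2-V_{t\wedge\zeta}
$$

are bounded martingales in the filtration of the design. In particular, $Eq_n(0)=-V_0$ and $P(\Gamma)\le E|y_\zeta|^2/H^2\le V/H^2$.

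By construction, $q_t(u_t)\ge0$ for $t\le\zeta$. For $t>\zeta$, which occurs only on $\Gamma$, we have $q_t(u_t)\ge-V$. Because $W_t$ and $u_t$ depend only on $X_1,\dots,X_t$, the martingale property gives

$$
E\Lambda_R(q_n)=\sum_tE\{W_t\chi_R(u_t)q_t(u_t)\}\ge-V\,E\{I_\Gamma\Lambda_R(1)\}\ge-\frac{V^2}{H^2}-\frac CR-o(1).
$$

The last step is (A.7) with $F=I_\Gamma$. Comparing this with (A.9), we obtain

$$
b\ge V_0-V^2/H^2-C/R-o(1),
$$

where $C$ does not depend on $R$. Let $n$, $R$, $H$ and $V$ tend to infinity in this order, and then let $g\downarrow g_0$. By (A.10), $b\ge(\gamma_d/g_0)^{2/d}$.

The hypothesis of Lemma 2 holds along a subsequence for every $b>\liminf B_n/a_n$. This proves (3.3). Since $\gamma_1=3$, it also proves the first part of (3.4).

It remains to treat $B_n^0$ for $d=1$. Let $\xi_-$ and $\xi_+$ be the distances from zero to the nearest $u_t$ on the left and on the right, each truncated at $H$. The paraboloid $q(u)=(u+\xi_-)(u-\xi_+)$ is nonnegative at every $u_t$. The exogenous part of Lemma 2 and (A.9) therefore give $b\ge E(\xi_-\xi_+)-C/R-o(1)$. Moreover,

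$$
E(\xi_-\xi_+)=\int_0^H\!\!\int_0^H\{1-g(v+v')/n\}^n\,dv\,dv'\to\frac{(1-e^{-gH})^2}{g^2}.
$$

Passing to the limit as before yields $\liminf B_n^0/a_n\ge g_0^{-2}$.

For the reverse inequality, interpolate linearly between the responses at the nearest design points on the two sides of $x$. Use $Z_n$ if one side of $U$ contains no design point. Under a law in $\mathcal P_n^0$, the conditional bias of the interpolant is at most $L/2$ times the product of the two distances. By A2, the interval $(x-v,x+v')\subset U$ contains no design point with probability at most $e^{-ng_0(v+v')}$. The absolute bias is thus at most

$$
\frac L2\int_0^\infty\!\!\int_0^\infty e^{-ng_0(v+v')}\,dv\,dv'+2e^{-ng_0\delta}=\frac L{2g_0^2n^2}+2e^{-ng_0\delta}.
$$

This proves the second part of (3.4). □

**Proof of Theorem 4.** By A2, the number of visits to a cell up to time $n_1$ stochastically dominates $\mathrm{Bin}(n_1,g_0h/J)$. Since $\eta^2nh/(J\log n)\to\infty$, Chernoff's bound shows that every cell receives $k$ visits, except on an event of probability $o(n^{-2})=o(h^2)$.

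Outside that event, the symmetry of $K$ gives $|\sum w_t(X_t-x)|\le h/(2J)$. Hence $|c-x|\le h/(2J\eta)=o(h)$, and

$$
\sum w_t(X_t-x)^2+\eta(c-x)^2=h^2\{\mu_2+o(1)\}.
$$

Let $T'$ be the second-stage estimator. Taylor's theorem gives, with a remainder that is uniform on the same event,

$$
\overline m(x)-m(x)=\sum_{t\le n_1}w_t\varepsilon_t+\tfrac12h^2\mu_2m''(x)+o(h^2)+\eta\{T'-m(c)\}.
$$

Apply Theorem 2 conditionally on $\mathcal F_{n_1}$, which is allowed because $\eta nh\to\infty$. The last term then has mean $O(\eta h^2)$ and $L^2$ norm $O\{\eta h^2+(\eta/(nh))^{1/2}\}$. The first term has mean zero. This proves the expansion of the bias.

The first-stage weights are uniformly $O\{(nh)^{-1}\}$, and $J\sum_j\pi_j^2\to\nu_0$. With probability tending to one,

$$
nh\sum_{t\le n_1}w_t^2\sigma^2(X_t)=\frac{nh(1-\eta)^2}{k}\sum_j\pi_j^2\,\{\sigma^2(x)+o(1)\}\to\frac{\nu_0\sigma^2(x)}{g_0}.
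$$

A martingale difference array whose increments tend uniformly to zero, and whose conditional variances sum in probability to a constant, has a centred normal limit with that variance (Hall and Heyde, 1980, Corollary 3.1). Applying this to $\sqrt{nh}\,w_t\varepsilon_t$ completes the proof. □
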